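# Data-driven aggregation with free breakpoints in density estimation on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown square integrable density on $\mathbb R$ is estimated by aggregation over a family containing the Hermite and Laguerre expansions as well as piecewise exponential polynomials. The number and positions of the breakpoints, the orders and the exponents are all free. For Bayesian weights and for model selection weights we prove an oracle inequality that requires neither boundedness nor moments of the density. The price of the unknown breakpoints does not involve $\log n$. It is governed by the total variation of the logarithm of the mesh size, and a lower bound shows that this is the right order for each mesh whose pieces are not too short. In particular, the rate $1/n$ is attained for densities whose Hermite oracle rate is essentially no better than $n^{-1/2}$.

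*Keywords:* density estimation, Laguerre and Hermite functions, free knots, aggregation, adaptation.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with unknown density $f\in L^2(\mathbb R)$. We seek a fully data-driven estimator with small risk $\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L^2$-norm. When the support is not compact, it is common to expand $f$ in the Hermite functions, case (H), or, if $f$ lives on $\mathbb R_+$, in the Laguerre functions, case (L). See Comte and Genon-Catalot (2018) and Belomestny, Comte and Genon-Catalot (2019). Writing $f_k$ for the projection of $f$ on the first $k$ basis functions, the benchmark is the oracle rate
$$R_n^\circ(f):=\min_{k\ge1}\big\{\|f-f_k\|^2+\sqrt k/n\big\}.$$

Brenner Miguel and Johannes (2020) aggregate the projection estimators with exponential weights, which they call Bayesian weights and which include model selection as a limit. Their main theorem assumes $\|f\|_\infty<\infty$, together with $\mathbb E|X|^{4/3}<\infty$ in case (H) and $\mathbb EX^{-1}<\infty$ in case (L). With a cut-off $M_n\le n^2$, it bounds the risk by
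$$C_f\min_{k\le M_n}\big\{\|f-f_k\|^2+\sqrt k/n+e^{-c_f\sqrt k}\big\},\tag{1.1}$$
and by $C_f/n$ if the expansion of $f$ is finite. They deduce adaptation over Sobolev ellipsoids of smoothness $s>1$. For a fixed family of estimators, sharper constants are available from Lerasle (2012) and, under Gaussian noise, from Bellec and Yang (2019). Such results leave the benchmark unchanged, and one jump of $f$ is enough to make it slow.

We improve the benchmark itself. Cut the line at arbitrary points $\mu_1<\dots<\mu_J$, and allow on the $j$-th piece an exponential polynomial of order $k_j$ with free exponents, as defined in Section 2. Call the resulting set of functions $S_m$. With $h_j:=\mu_{j+1}-\mu_j$ and $h_0:=h_J:=1$, put
$$D_m:=\sqrt{k_0}+\sum_{j=1}^{J-1}k_j+\sqrt{k_J}+\sum_{j=1}^J\Big|\log\frac{h_j}{h_{j-1}}\Big|+\log(e+|\mu_1|).$$
For bounded $f$ and $a=\lceil\|f\|_\infty\rceil$, which need not be known, our aggregated estimator satisfies
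$$\mathbb E\|\hat f_w-f\|^2\le C\inf_m\Big\{\operatorname{dist}^2(f,S_m)+\frac{a\,(D_m+\log a)}n\Big\}.\tag{1.2}$$
The general statement, Theorem 3.2, covers every $f\in L^2$. The same estimator satisfies (1.1) without the exponential term or the moment assumptions, and it adapts over the Sobolev ellipsoids for all $s>0$. Theorem 2.2 shows that the two sums in $D_m$ are necessary.

The closest earlier results concern piecewise polynomials. Barron, Birgé and Massart (1999) take the breakpoints from a grid, while Willett and Nowak (2007) and Akakpo (2012) use dyadic partitions. Resolving a jump at a generic position then costs $(\log n)/n$. Baraud and Birgé (2016) allow free breakpoints under Hellinger loss, again with logarithmic factors. No logarithm is needed under $L^1$-loss (Acharya et al., 2017), but under quadratic loss it is unavoidable in the worst case over all meshes (see Gao, Han and Zhang, 2020, for Gaussian step signals).

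For detecting and localising Gaussian change-points, Verzelen et al. (2023) use a penalty of the form $\sum_j\log(e/h_j)$. This is the nearest predecessor of ours. For $J$ pieces of comparable length in $[0,1]$ it has order $J\log J$, whereas ours has order $J$. To our knowledge, both (1.2) and the matching lower bound are new.

Three ideas are borrowed. Truncating the candidates at a level that enters the penalty follows Birgé (2014). The localisation argument follows Massart (2007) and Bartlett, Bousquet and Mendelson (2005). The treatment of exponential weights is in the spirit of Leung and Barron (2006). Our estimator uses weights of the same form as Brenner Miguel and Johannes, but different candidates and penalties. We give neither explicit constants nor an efficient algorithm.

Section 2 defines the models and proves the lower bound. Section 3 constructs the estimator and bounds its risk, and Section 4 gives examples. Auxiliary inequalities are collected in Appendix A. The technical parts of the proofs are in Appendices B and C.

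## 2 Minimax theory

The letters $C,c$ denote positive numerical constants that may change from line to line. We write $\|g\|_B:=\|g\mathbf 1_B\|$.

An *exponential polynomial with exponents* $\lambda_1,\dots,\lambda_N\in\mathbb C$ is a real solution $q$ on $\mathbb R$ of $\prod_i(\frac{d}{dx}+\lambda_i)q=0$. It is *admissible of order* $k\in\mathbb N$ on an interval $B$ if it has a list of exponents such that

- $N\le k$ and $\max_i|\lambda_i|\le4k/|B|$, when $B$ is bounded;
- all $\lambda_i>0$ and $\sum_i\lambda_i\le k$, when $B$ is a right half-line;
- all $\lambda_i<0$ and $\sum_i|\lambda_i|\le k$, when $B$ is a left half-line.

On a bounded interval this includes the spans of the first $k$ Legendre or trigonometric functions. On $\mathbb R_+$ it includes the span of the first $k$ Laguerre functions. On a half-line the number $N$ is unrestricted.

Given the order $k$, let $\tau_B:=|B|/k^2$ for bounded $B$ and $\tau_B:=1/k$ for a half-line. Define
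$$B^*:=\{x:\operatorname{dist}(x,B)\le\tau_B\},\qquad \psi_B(x):=\frac{\mathbf 1_{B^*}(x)}{\sqrt{\tau_B\,(\tau_B+\operatorname{dist}(x,\partial B))}}.$$

A *piecewise model* $m$ consists of breakpoints $\mu_1<\dots<\mu_J$, with $J\ge1$, and orders $k_0,\dots,k_J$. Its pieces are $A_0=(-\infty,\mu_1)$, $A_j=[\mu_j,\mu_{j+1})$ and $A_J=[\mu_J,\infty)$. The set $S_m$ consists of all $\sum_jq_j\mathbf 1_{A_j}$ with $q_j$ admissible of order $k_j$ on $A_j$. With $h_j$ as in the introduction, set
$$\psi_m:=\sum_{j=0}^J\psi_{A_j},\qquad L_m:=\log(e+|\mu_1|)+\sum_{j=0}^J\log(ek_j)+\sum_{j=1}^J\Big|\log\frac{h_j}{h_{j-1}}\Big|.$$

For the *Hermite model* of order $k$, the set $S_m$ is the span of the first $k$ Hermite functions, $\psi_m:=\sqrt k$ and $L_m:=\log(ek)$. The Hermite differential equation gives $\|g'\|^2\le2k\|g\|^2$ on this span, and therefore
$$\|g\|_\infty^2\le\|g\|\,\|g'\|\le\sqrt{2k}\,\|g\|^2.\tag{2.1}$$

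**Oracle optimality.** Let $V_m:=\mathbb E\psi_m(X)$, which plays the role of the variance term. Our benchmark is
$$\mathcal R_n(f):=\inf_m\ \inf_{a\in\mathbb N}\Big\{\operatorname{dist}^2(f,S_m)+\|(f-a)_+\|^2+\frac{V_m+a(L_m+\log a)}n\Big\},\tag{2.2}$$
where $m$ ranges over all piecewise and Hermite models.

For bounded $B$ we have $\int\psi_B\le5k$. For a half-line with endpoint $\mu$ we have $\psi_B(x)\le\sqrt k\,|x-\mu|^{-1/2}$, and moreover $\mathbb E|X-\mu|^{-1/2}\le3\|f\|_\infty^{1/2}$. Hence, for bounded $f$, $a=\lceil\|f\|_\infty\rceil$ and every piecewise model,
$$\mathcal R_n(f)\le\operatorname{dist}^2(f,S_m)+Ca(D_m+\log a)/n.\tag{2.3}$$

The $k$-th Laguerre space lies in the model with $J=1$, $\mu_1=0$, $k_0=1$ and $k_1=k$. Put $v:=1$ in case (H) and $v:=1+\mathbb EX^{-1/2}$ in case (L). Since $a\log k\le2\sqrt k+2a\log a$, in both cases and for all $k,a\in\mathbb N$,
$$\mathcal R_n(f)\le\|f-f_k\|^2+\|(f-a)_+\|^2+C\big(v\sqrt k+a\log(ea)\big)/n.\tag{2.4}$$

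**Remark 2.1.** The last sum in $L_m$ never exceeds $2\sum_j|\log h_j|$. It is $O(J+|\log h_1|)$ if the lengths of neighbouring bounded pieces have bounded ratios. It is also $O(J)$ for every dyadic partition of $[0,1]$, because a walk through the leaves of the associated tree, from left to right, uses each edge twice. Thus (2.3) charges free breakpoints on a graded mesh no more than dyadic ones.

**Minimax optimality.** Fix $N\ge1$, orders $\mathbf k=(k_1,\dots,k_N)$ and positive lengths $\mathbf h=(h_1,\dots,h_N)$ with $\sum_{j=1}^Nh_j\le1$. Let $h_0:=1$. Consider all meshes
$$0=\mu_0<\dots<\mu_{N+1},\qquad A_j=[\mu_j,\mu_{j+1}),\qquad h_j\le|A_j|\le2h_j\quad(0\le j\le N).$$
Note that $\mu_{N+1}\le4$. Let $\mathcal F(\mathbf h,\mathbf k)$ be the set of densities $f\le1$ that vanish outside $[0,7)$ and that, for some such mesh, are

- admissible of order $k_j$ on $A_j$ for $1\le j\le N$, and
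- constant on each of $A_0$, $[\mu_{N+1},5)$ and $[5,7)$.

Put
$$D(\mathbf h,\mathbf k):=\sum_{j=1}^N\big(k_j+|\log(h_j/h_{j-1})|\big).$$
The three auxiliary pieces have lengths in $[1,4]$, and $|\log h_N|\le D(\mathbf h,\mathbf k)$. So (2.3) gives
$$\sup_{f\in\mathcal F(\mathbf h,\mathbf k)}\mathcal R_n(f)\le C\,D(\mathbf h,\mathbf k)/n.\tag{2.5}$$
No estimator does better, even if it knows $\mathbf h$ and $\mathbf k$.

**Theorem 2.2.** *Let $n\ge3$ and $nh_j\ge\max(k_j^3,\log n)$ for $1\le j\le N$. Then every estimator $\hat f$ satisfies*
$$\sup_{f\in\mathcal F(\mathbf h,\mathbf k)}\mathbb E\|\hat f-f\|^2\ge c\,D(\mathbf h,\mathbf k)/n.$$

*Proof of Theorem 2.2.* Set $\beta_j:=1+(\log(h_{j-1}/h_j))_+$ and $T:=\sum_{j=1}^N\beta_j$. As $h_N\le h_0$, the total descent of $\log h_j$ is at least its total ascent. Hence $D(\mathbf h,\mathbf k)\le\sum_jk_j+2T$, and it suffices to prove the two lower bounds $c\sum_jk_j/n$ and $cT/n$.

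Let $\gamma:=1/20$. For a function $\xi$ supported in $[\mu_1,\mu_{N+1})$ with $\|\xi\|_\infty^2\le2n$, define
$$f_\xi:=\tfrac17\mathbf 1_{[0,7)}+\gamma n^{-1/2}\Big(\xi-\tfrac12\big({\textstyle\int}\xi\big)\mathbf 1_{[5,7)}\Big).$$
This is a density with values in $[1/14,3/14]$ on $[0,7)$. We have $(\int\xi)^2\le2\|\xi\|^2$ and $\|f_\xi-f_{\xi'}\|^2\ge\gamma^2\|\xi-\xi'\|^2/n$.

First fix a mesh. Let $\varphi_{jl}$, $0\le l<k_j$, be the orthonormal Legendre polynomials on $A_j$, and take $\xi=\sum\theta_{jl}\varphi_{jl}$ with $\theta_{jl}\in\{0,1\}$. Then $\|\xi\|_\infty^2\le\max_jk_j^3/h_j\le n$. If two vectors $\theta$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is at most $28\gamma^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) yields the bound $c\sum_jk_j/n$.

Let $K\ge32$ be the numerical constant of Lemma B.1. If $T<KN$, we are done. Otherwise draw the lengths $|A_0|,\dots,|A_N|$ independently, with $|A_j|$ uniform on $[h_j,2h_j]$, and let
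$$\xi:=\sum_{j=1}^Nb_j\mathbf 1_{A_j},\qquad b_j:=\sqrt{\beta_j/|A_j|}.\tag{2.6}$$
Then $\|\xi\|^2=T$. Also $b_j^2\le2n$, because $\beta_j\le2\log n$.

Let $\mathbb P$ be the joint law of $\xi$ and a sample from $f_\xi$. Let $\mathbb Q$ be the joint law of $\xi$ and an independent uniform sample on $[0,7)$. Bounding the divergence by the $\chi^2$-distance gives $\mathrm{KL}(\mathbb P,\mathbb Q)\le14\gamma^2T$.

Consider the event $\Omega:=\{\|\hat f-f_\xi\|^2\le\gamma^2T/(32n)\}$. For a given sample, any two values of $\xi$ for which $\Omega$ occurs are within squared distance $T/8$. Lemma B.1 therefore gives $\mathbb Q(\Omega)\le e^{-T/8}$. Fano's inequality, in the form $\mathbb P(\Omega)\log(1/\mathbb Q(\Omega))\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2$, shows that $\mathbb P(\Omega)\le1/2$. The Bayes risk is thus at least $\gamma^2T/(64n)$. ∎

## 3 Data-driven aggregation

Write $P_nu:=n^{-1}\sum_iu(X_i)$, $Pu:=\mathbb Eu(X)$, $\nu_n:=P_n-P$ and $[g]_a:=\min(\max(g,0),a)$.

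A *candidate* is a triple $(m,g,a)$ with $g\in S_m$ and $a\in\mathbb N$, in which all breakpoints, exponents and coefficients have rational real and imaginary parts. There are countably many candidates, which settles measurability. The restriction does not change (2.2), since every pair $(m,g)$ is a limit of rational pairs with the same orders along which $\|f-g\|$, $V_m$ and $L_m$ converge.

Define the contrast and the associated loss by
$$\Upsilon_a(g):=\|[g]_a\|^2-2P_n[g]_a+\|g-[g]_a\|^2,\qquad \ell_a(g):=\|[g]_a-f\|^2+\|g-[g]_a\|^2.$$
Then $\Upsilon_a(g)=\ell_a(g)-\|f\|^2-2\nu_n[g]_a$. Pointwise comparison of the integrands gives
$$\|(f-a)_+\|^2\le\ell_a(g),\qquad \tfrac12\|f-g\|^2\le\ell_a(g)\le2\|f-g\|^2+3\|(f-a)_+\|^2.\tag{3.1}$$

Abbreviate $L_{m,a}:=a(L_m+\log a)$. The following uniform deviation bound is the main step. It is proved in Appendix C.

**Lemma 3.1.** *There is a numerical constant $\Delta_0\ge2$ with the following property. For every $n$ and every density $f\in L^2$ there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that, for all candidates $(m,g,a)$ and $(m',g',a')$,*
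$$4\nu_n\big([g]_a-[g']_{a'}\big)\le\ell_a(g)+\ell_{a'}(g')+\frac{\Delta_0}n\big(P_n\psi_m+L_{m,a}+P_n\psi_{m'}+L_{m',a'}\big)+\frac\Xi n.$$

In the proof, a union bound locates each breakpoint only coarsely, on a grid determined by the two adjacent pieces. This accounts for $L_m$. The remaining motion of a breakpoint within its grid cell costs $O(a/n)$. The exponents are never discretised, because differences of admissible functions lie in a fixed Sobolev-type ellipsoid.

**Risk bounds.** Fix $\Delta\ge\Delta_0$. For $d\in\mathbb N$ consider the criterion
$$\Gamma_d(m,g,a):=\Upsilon_a(g)+\Delta\,(P_n\psi_m+d)/n$$
on the non-empty set of candidates with $L_{m,a}\le d$. It is bounded below by $-2d$. In a fixed enumeration, take the first candidate whose criterion is within $1/n$ of the infimum. Let $\hat\Gamma_d$ be its criterion value and $\hat f_d$ its truncated function $[g]_a$.

The aggregated estimator is $\hat f_w:=\sum_{d\ge1}w_d\hat f_d$. The *Bayesian weights* are
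$$w_d:=\frac{\exp(-\kappa n\hat\Gamma_d)}{\sum_{l\ge1}\exp(-\kappa n\hat\Gamma_l)},\qquad\kappa\ge1.$$
The *model selection weights* put mass one on the smallest minimiser of $d\mapsto\hat\Gamma_d$.

**Theorem 3.2.** *For either choice of weights, every $n\ge1$ and every density $f\in L^2(\mathbb R)$, the estimator $\hat f_w$ is almost surely well defined and*
$$\mathbb E\|\hat f_w-f\|^2\le C\Delta\,\mathcal R_n(f),$$
*where $C$ is a numerical constant.*

Together with (2.3) this gives (1.2). We record further consequences before turning to the proof.

**Corollary 3.3.**

(i) *If $f\in S_m$ for some piecewise or Hermite model $m$, then $\mathbb E\|\hat f_w-f\|^2\le C_f\Delta/n$.*

(ii) *If $f$ is bounded and $a=\lceil\|f\|_\infty\rceil$, then $v\le1+3\sqrt a$ and, in both cases (H) and (L),*
$$\mathbb E\|\hat f_w-f\|^2\le C\Delta\Big(\min_{k\ge1}\big\{\|f-f_k\|^2+v\sqrt k/n\big\}+\frac{a\log(ea)}n\Big).$$

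(iii) *In case (H), every density $f\in L^2$ satisfies $\mathbb E\|\hat f_w-f\|^2\le C\Delta(1+\|f\|^2)R_n^\circ(f)$.*

*Proof of Corollary 3.3.* Elements of $S_m$ are bounded, which gives (i). Part (ii) follows from (2.4). For (iii), use (2.4) with $a=\lceil(2k)^{1/4}\|f\|\rceil$. By (2.1) we have $f_k\le a$, so $\|(f-a)_+\|\le\|f-f_k\|$. Moreover $a\log(ea)\le a^2\le C(1+\|f\|^2)\sqrt k$. ∎

**Remark 3.4.** For model selection within one basis, bounds of the form (ii) go back to Comte and Genon-Catalot (2018). We include (ii) to show that enlarging the family loses nothing relative to (1.1).

*Proof of Theorem 3.2.* Fix a candidate $(m',g',a')$. Let $d':=\lceil L_{m',a'}\rceil\le2L_{m',a'}$, $\ell':=\ell_{a'}(g')$ and $p':=\Delta(P_n\psi_{m'}+d')/n$. Let $(m,g,a)$ be the candidate chosen at index $d$, and define $\ell$ and $p$ likewise. Then
$$\ell-\ell'=\hat\Gamma_d-\Gamma_{d'}(m',g',a')-p+p'+2\nu_n([g]_a-[g']_{a'}).$$
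By Lemma 3.1 the last term is at most $\frac12(\ell+\ell'+p+p'+\Xi/n)$. We also have $\Gamma_{d'}(m',g',a')\ge\hat\Gamma_{d'}-1/n$ and $p\ge2d/n$. With $W:=3\ell'+3p'+(\Xi+2)/n$ we obtain
$$\|\hat f_d-f\|^2\le\ell\le W+2\big(\hat\Gamma_d-\hat\Gamma_{d'}-d/n\big)\qquad\text{for all }d.\tag{3.2}$$
In particular $\hat\Gamma_d-d/n$ is almost surely bounded below, so both kinds of weights are well defined.

For the model selection weights, (3.2) gives $\|\hat f_w-f\|^2\le W$. For the Bayesian weights, $\hat\Gamma_d-\hat\Gamma_{d'}\le(\kappa n)^{-1}\log(1/w_d)$, and hence
$$w_d\big(\hat\Gamma_d-\hat\Gamma_{d'}-d/n\big)\le\frac{w_d}{\kappa n}\log\frac{e^{-\kappa d}}{w_d}\le\frac{e^{-\kappa d}-w_d}{\kappa n}.$$
The right-hand side has a negative sum over $d$. Thus $\sum_dw_d\|\hat f_d-f\|^2\le W$. The series defining $\hat f_w$ therefore converges in $L^2$, and $\|\hat f_w-f\|^2\le W$ by convexity.

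Now take expectations, use (3.1) and $L_{m',a'}\ge1$, and minimise over the candidate $(m',g',a')$. ∎

**Maximal risk bounds.** Let $(\varphi_j)_{j\ge0}$ be the Hermite or the Laguerre basis. Denote by $\mathcal W(s,\varrho)$ the set of all square integrable densities, on $\mathbb R$ or $\mathbb R_+$ respectively, with $\sum_jj^s\langle f,\varphi_j\rangle^2\le\varrho$.

**Theorem 3.5.** *The estimator $\hat f_w$ satisfies, simultaneously for all $\mathbf h,\mathbf k$, all $s,\varrho>0$ and both bases,*
$$\sup_{f\in\mathcal F(\mathbf h,\mathbf k)}\mathbb E\|\hat f_w-f\|^2\le C\Delta\frac{D(\mathbf h,\mathbf k)}n,\qquad \sup_{f\in\mathcal W(s,\varrho)}\mathbb E\|\hat f_w-f\|^2\le C_{s,\varrho}\Delta\,n^{-2s/(2s+1)}.$$

The first bound matches Theorem 2.2. The second is the rate that Brenner Miguel and Johannes (2020) attain adaptively for $s>1$ under moment conditions.

*Proof of Theorem 3.5.* The first bound follows from (2.5). On $\mathcal W(s,\varrho)$ we have $\|f-f_k\|^2\le\varrho k^{-s}$. We also have $\|f\|^2\le2+\varrho$, since $\|\varphi_j\|_\infty\le\sqrt2$. Take $k=\lceil n^{2/(2s+1)}\rceil$. Case (H) now follows from Corollary 3.3 (iii).

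In case (L), let $s':=\min(s,1/2)$. The Cauchy–Schwarz inequality gives $\|f_k\|_\infty\le C_{s,\varrho}k^{(1-s')/2}$. For $a=\lceil\|f_k\|_\infty\rceil$ we thus have $a\log(ea)\le C_{s,\varrho}\sqrt k$ and $\|(f-a)_+\|\le\|f-f_k\|$. In view of (2.4), it remains to bound $v$.

Write $f=\sum_{l\ge0}u_l$ with $u_0=f_1$ and $u_l=f_{4^l}-f_{4^{l-1}}$. Then $\|u_l\|\le C_{s,\varrho}2^{-ls}$ and $\|u_l\|_\infty\le\sqrt2\,2^l\|u_l\|$. Splitting the integral at $4^{-l}$ gives
$$\int_0^1x^{-1/2}|u_l(x)|\,dx\le\big(2\sqrt2+\sqrt{l\log4}\big)\|u_l\|.$$
These bounds are summable, so $v\le C_{s,\varrho}$. ∎

## 4 Examples

Corollary 3.3 (i) gives the rate $1/n$ for every finite mixture of uniform, triangular, Laplace and Erlang densities with arbitrary locations and scales. It also covers the Gamma mixture and the Beta density in the numerical study of Brenner Miguel and Johannes (2020). Neither of these has a finite Hermite or Laguerre expansion, so $nR_n^\circ(f)\to\infty$ for both.

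For discontinuous densities the gain is polynomial. Suppose that $R_n^\circ(f)=O(n^{-b})$ in case (H), with $1/2<b<1$. Then $\|f-f_k\|^2=O(k^{-s})$ with $s=b/(2-2b)>1/2$. By (2.1) the sequence $(f_{2^l})$ converges uniformly, so $f$ has a continuous version. A density with a jump therefore has no Hermite oracle rate $O(n^{-b})$ with $b>1/2$.

This applies to the Pareto density $f(x)=\alpha x^{-1-\alpha}\mathbf 1_{[1,\infty)}(x)$, which appears in the same study. For it, $\hat f_w$ has risk $O((\log n)/n)$. Indeed, for $x\ge0$,
$$f(1+x)=\frac1{\Gamma(\alpha)}\int_0^\infty\lambda^\alpha e^{-\lambda}e^{-\lambda x}\,d\lambda.$$
Project on the Laguerre space with $N$ exponents equal to $k/N$, whose elements are admissible of order $k$. The Laguerre coefficients of $e^{-\lambda x}$ are geometric, and its distance to this space equals
$$(2\lambda)^{-1/2}\Big|\frac{\lambda-k/N}{\lambda+k/N}\Big|^N\longrightarrow(2\lambda)^{-1/2}e^{-2k/\lambda}\qquad(N\to\infty).$$
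Since $\lambda/2+2k/\lambda\ge2\sqrt k$, dominated convergence gives $\operatorname{dist}(f,S_m)\le C_\alpha e^{-2\sqrt k}$ for the model with $J=1$, $\mu_1=1$, $k_0=1$ and $k_1=k$. Now take $k=\lceil\log^2n\rceil$ in (1.2).

## Appendix

### A Preliminaries

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, independent of the sample. Put $Z_nu:=n^{-1}\sum_i\varepsilon_iu(X_i)$, and let $\mathbb E_\varepsilon$ denote expectation given the sample. The first lemma is a consequence of Theorem 2.1 of Bartlett, Bousquet and Mendelson (2005).

**Lemma A.1.** *Let $\mathcal U$ be a countable class of functions with $|u|\le a$ and $Pu^2\le\sigma^2$. Let $\mathcal Z$ be either $\mathbb E_\varepsilon\sup_{\mathcal U}|Z_nu|$ or $\mathbb E\sup_{\mathcal U}|Z_nu|$. For every $x>0$, with probability at least $1-4e^{-x}$,*
$$\sup_{\mathcal U}|\nu_nu|\le C\big(\mathcal Z+\sigma\sqrt{x/n}+ax/n\big).$$

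Variances will be bounded as follows. If $|u|\le a$, then $f\le a+(f-a)_+$ gives
$$Pu^2\le a\|u\|^2+a\|u\|\,\|(f-a)_+\|.\tag{A.1}$$
We also use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). For $1$-Lipschitz maps $\phi_i$ with $\phi_i(0)=0$ and any bounded set of vectors $z\in\mathbb R^n$, it states that $\mathbb E_\varepsilon\sup_z|\sum_i\varepsilon_i\phi_i(z_i)|\le2\,\mathbb E_\varepsilon\sup_z|\sum_i\varepsilon_iz_i|$.

**Lemma A.2.** *Let $|\zeta|\le a$ and $0<\eta\le1$. With the supremum taken over all half-lines $H$,*
$$\mathbb E\sup_H\Big\{|Z_n(\zeta\mathbf 1_H)|-\frac\eta aP(\zeta^2\mathbf 1_H)\Big\}_+\le\frac{Ca}{\eta n}.$$

*Proof of Lemma A.2.* It suffices to treat left half-lines. For $y>0$, let $H_y$ be the union of those with $P(\zeta^2\mathbf 1_H)\le y$. Then $P(\zeta^2\mathbf 1_{H_y})\le y$. Put $M_y:=\sup_{H\subset H_y}|Z_n(\zeta\mathbf 1_H)|$.

Given the sample, $nM_y$ is at most the maximal absolute partial sum of a Rademacher series. The inequalities of Doob and Khintchine give, for $y\ge a^2/n$,
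$$\mathbb EM_y^4\le Cn^{-4}\,\mathbb E\Big(\sum_i(\zeta^2\mathbf 1_{H_y})(X_i)\Big)^2\le Cn^{-4}(n^2y^2+na^2y)\le Cy^2/n^2.$$
Let $y_l:=2^la^2/(\eta^2n)$. The supremum in the lemma is at most $M_{y_0}+\sum_{l\ge1}(M_{y_l}-\eta y_l/(2a))_+$. The first term has expectation at most $Ca/(\eta n)$. By $(M-s)_+\le M^4/s^3$, the $l$-th summand has expectation at most $C2^{-l}a/(\eta n)$. ∎

For an interval $B$ with order $k$, let $\mathcal H_B$ be the Hilbert space of locally absolutely continuous functions on $B^*$ with
$$\|q\|_{\mathcal H_B}^2:=\int_{B^*}\big(q^2+(q'/\psi_B)^2\big)<\infty.$$

**Lemma A.3.** (i) *For $q\in\mathcal H_B$ and $x\in B^*$ we have $q(x)^2\le8\psi_B(x)\|q\|_{\mathcal H_B}^2$.*

(ii) *If $q$ is the difference of two functions admissible of order $k$ on $B$, then $\|q\|_{\mathcal H_B}\le C\|q\|_B$.*

*Proof of Lemma A.3.* Write $\tau=\tau_B$ and $\rho=1/\psi_B$ on $B^*$.

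(i) The function $\rho$ is $\frac12$-Lipschitz and at most $|B^*|$. Choose an interval $I\subset B^*$ of length $\rho(x)$ containing $x$. On it $\rho\ge\rho(x)/2$. The claim follows from $q(x)^2\le2|I|^{-1}\int_Iq^2+2|I|\int_Iq'^2$.

(ii) *A sufficient condition.* Suppose that all elements $p$ of a space of entire functions, stable under differentiation, satisfy
$$\tau\|p'\|_B\le C\|p\|_B,\qquad\tau\int_B\operatorname{dist}(x,\partial B)\,p'(x)^2\,dx\le C\|p\|_B^2.\tag{A.2}$$
Taylor's series then gives $\|p(\cdot\pm\tau)\|_B\le e^C\|p\|_B$, and the same holds for $p'$. Up to endpoints, $B^*\setminus B$ is covered by $B+\tau$ and $B-\tau$, and on it $\rho^2\le2\tau^2$. Hence (A.2) implies $\|p\|_{\mathcal H_B}\le C\|p\|_B$.

*Bounded intervals.* After an affine change of variable, $B=[-1,1]$, $\tau=2/k^2$ and $B^*\subset[-3,3]$. The Legendre expansion of a polynomial $p$ of degree less than $D$ gives the classical bounds
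$$\sup_B|p|\le D\|p\|_B,\qquad\|p'\|_B\le D^2\|p\|_B,\qquad\int_B(1-x^2)p'^2\le D^2\|p\|_B^2.$$
So (A.2) holds for polynomials whose degree is at most a numerical multiple of $k$. We approximate $q$ by such a polynomial.

Put $R:=2k$. Adding zero exponents if necessary, $q$ has $R$ exponents of modulus at most $R$. Let $c_i:=q^{(i)}(0)/R^i$ and $M:=\max_{i<R}|c_i|$. By the differential equation,
$$\prod_{l=1}^R(1+\lambda_lz/R)\sum_{i\ge0}c_iz^i$$
is a polynomial of degree less than $R$. On $|z|=1/2$ its modulus is at most $2M(3/2)^R$, while the product has modulus at least $2^{-R}$. Cauchy's estimate gives $|c_i|\le2^{i+1}3^RM$.

Let $p$ be the Taylor polynomial of $q$ at $0$ of degree less than $bR$, for an integer $b\ge24e$. On $[-3,3]$,
$$|q-p|+|q'-p'|\le2\cdot3^RM\sum_{i\ge bR}(12eR/i)^i\le4\cdot3^RM\,(12e/b)^{bR}.$$
Bernstein's bound $|p(z)|\le e^{bR|z|}\sup_B|p|$ and Cauchy's estimate on $|z|=1/b$ give $M\le(eb)^R\,bR\,\|p\|_B$. For a large numerical $b$ we conclude that $|q-p|+|q'-p'|\le\frac14\|p\|_B$ on $[-3,3]$. Consequently $\|p\|_B\le2\|q\|_B$ and $\|q-p\|_{\mathcal H_B}\le C\|p\|_B$, which proves (ii) in this case.

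*Half-lines.* We may take $B=[0,\infty)$. The exponents of $q$ are positive with sum at most $2k$, and we verify (A.2) on the solution space of its equation.

The first inequality is the $L^2$ Markov–Newman inequality of Borwein, Erdélyi and Zhang (1994), whose proof is short. Choose an orthonormal basis such that $e_1,\dots,e_j$ span the kernel of $\prod_{i\le j}(\frac d{dx}+\lambda_i)$. Differentiation is triangular in this basis, with diagonal entries $-\lambda_j$. Moreover $\langle e_i',e_j\rangle+\langle e_i,e_j'\rangle=-e_i(0)e_j(0)$. Hence $e_j(0)^2=2\lambda_j$, and the squared Hilbert–Schmidt norm of differentiation is $\sum_j\lambda_j^2+4\sum_{i<j}\lambda_i\lambda_j\le8k^2$. Thus
$$\|q'\|_B\le3k\|q\|_B,\qquad q(0)^2\le4k\|q\|_B^2.$$

For the second inequality write $q=q(0)e^{-kx}+q_1$. The first summand satisfies $\int_Bx\,(kq(0)e^{-kx})^2dx=q(0)^2/4\le k\|q\|_B^2$. The function $q_1$ vanishes at $0$, has $\|q_1\|_B\le3\|q\|_B$, and has positive exponents $\lambda_i$ with sum at most $3k$.

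The Fourier transform of $u:=q_1'\mathbf 1_B$ is $F(y)=U(\mathrm iy)/Q(\mathrm iy)$, where $Q(z)=\prod_i(z+\lambda_i)$ and $U$ is a real polynomial of smaller degree. The function $\tilde F(y):=U(-\mathrm iy)/Q(\mathrm iy)$ is the transform of another function $\tilde u$ supported in $B$. We have $|\tilde F|=|F|$ and $\arg F+\arg\tilde F=-2\arg Q(\mathrm iy)$. Plancherel's identity gives $\int xu^2=-\frac1{2\pi}\int|F|^2(\arg F)'$, and likewise for $\tilde u$. Adding the two identities,
$$\int_Bxu^2\le\int_Bx(u^2+\tilde u^2)=\frac1{2\pi}\int|F(y)|^2\sum_i\frac{2\lambda_i}{\lambda_i^2+y^2}\,dy\le6k\|q_1\|_B^2.$$
The last step uses that $F(y)/(\mathrm iy)$ is the transform of $q_1\mathbf 1_B$, since $q_1(0)=0$. This proves (A.2). ∎

### B The small ball estimate for Theorem 2.2

**Lemma B.1.** *There is a numerical constant $K\ge32$ with the following property. If $T\ge KN$, then the random function $\xi$ in (2.6) and each of its possible values $\xi'$ satisfy*
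$$\Pr\big(\|\xi-\xi'\|^2\le T/8\big)\le e^{-T/8}.$$

*Proof of Lemma B.1.* Primes mark the quantities belonging to $\xi'$. By the weight of a set of indices we mean the sum of its $\beta_j$. Suppose that $\|\xi-\xi'\|^2\le T/8$.

Call $j\in\{1,\dots,N\}$ *matched* if $A_j$ meets some $A_i'$, $1\le i\le N$, with $b_i'\ge b_j/2$, and let $\pi(j)$ be such an index $i$. An unmatched $j$ contributes at least $\beta_j/4$ to $\|\xi-\xi'\|^2$. The matched indices therefore have weight at least $T/2$. The map $\pi$ is non-decreasing, and
$$\beta_j\,|A'_{\pi(j)}|\le4\beta_{\pi(j)}\,|A_j|.\tag{B.1}$$

Discard the matched $j$ with $\beta_j<K/8$. Their weight is at most $T/8$. The others satisfy $h_j/h_{j-1}=e^{1-\beta_j}$, and so $|A_j|\le2e^{1-K/8}|A_{j-1}|$.

Next, for each $i$, discard all but the two smallest remaining $j$ with $\pi(j)=i$. For an index $j$ discarded at this step, $A_{j-1}\subset A_i'$. By (B.1), the weight discarded for a given $i$ is at most $8e^{1-K/8}\beta_i$, which is at most $\beta_i/8$ for large $K$.

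We are left with a set $G$ of weight at least $T/4$, on which $\beta_j\ge K/8$ and $\pi$ is non-decreasing and at most two-to-one. There are at most $2^N4^N$ pairs $(G,\pi)$ with these properties.

By (B.1) we have $|A'_{\pi(j)}|\le8\beta_{\pi(j)}h_j$. For each $j\in G$ the point $\mu_j$ therefore lies in
$$\big[\mu'_{\pi(j)}-2h_j,\ \mu'_{\pi(j)}+8\beta_{\pi(j)}h_j\big].$$
For fixed $(G,\pi)$ this interval is deterministic. Given $\mu_0,\dots,\mu_{j-1}$, the point $\mu_j$ is uniform on an interval of length $h_{j-1}$. The conditional probability of the inclusion is thus at most $10\beta_{\pi(j)}e^{1-\beta_j}$.

Since $\prod_{j\in G}\beta_{\pi(j)}\le\prod_i\beta_i^2\le(T/N)^{2N}$, the probability in the lemma is at most $\big(80e\,(T/N)^2\big)^Ne^{-T/4}$. This is at most $e^{-T/8}$ when $T/N\ge K$ and $K$ is large. ∎

### C Proofs of Section 3

We group the models into countably many types. For a piecewise model let $s_j:=\lfloor\log_2h_j\rfloor$ and
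$$\delta_j:=\tfrac18\min\big(2^{s_{j-1}}k_{j-1}^{-2},\,2^{s_j}k_j^{-2}\big),\qquad1\le j\le J.$$
Let $I_j$ be the interval $[i\delta_j,(i+1)\delta_j)$, $i\in\mathbb Z$, that contains $\mu_j$. The *type* of $m$ is $t=(J,(k_j),(s_j),(I_j))$.

Removing $I_1,\dots,I_J$ from $\mathbb R$ leaves intervals $B_0,\dots,B_J$, to which we assign the orders $k_0,\dots,k_J$. With $I_0=I_{J+1}=\emptyset$, put
$$B_j^+:=I_j\cup B_j\cup I_{j+1},\qquad\psi_t:=\sum_j\psi_{B_j}\mathbf 1_{B_j^+}.$$
A Hermite model is its own type, with $\psi_t:=\psi_m$ and $J:=0$. In either case let $L_t$ be the infimum of $L_m$ over the models of type $t$. Note that $L_t\ge J+1$.

**Lemma C.1.** (i) *If $m$ is a piecewise model of type $t$, then $B_j\subset A_j\subset B_j^+\subset B_j^*$ and $\psi_t\le2\psi_m$.*

(ii) *There is a numerical constant $c_0$ such that $\sum_te^{-c_0L_t}\le C$.*

*Proof of Lemma C.1.* (i) Let $\tau=\tau_{A_j}$. The intervals $I_j$ and $I_{j+1}$ have length at most $\tau/8$, and $\tau\le|A_j|$. Hence $\tau_{B_j}\ge3\tau/4$ and $B_j^+\subset B_j^*\cap A_j^*$. The distances from a point to $\partial A_j$ and to $\partial B_j$ differ by at most $\tau/8$. On $B_j^+$ it follows that $\psi_{B_j}^2\le\frac43\cdot\frac85\,\psi_{A_j}^2\le4\psi_{A_j}^2$.

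(ii) Fix $J$, $(k_j)$ and $(s_j)$, and put $N_j:=k_{j-1}^2k_j^2\,2^{|s_j-s_{j-1}|}$. Then $2^{s_{j-1}}/\delta_j\le8N_j$. An interval of length one meets at most $10N_1$ of the possible intervals $I_1$. For $j\ge2$, given $I_{j-1}$, the point $\mu_j$ ranges over an interval of length at most $\frac982^{s_{j-1}}$. This leaves at most $11N_j$ choices for $I_j$.

Moreover $|\log(h_j/h_{j-1})|\ge(|s_j-s_{j-1}|-1)_+\log2$. Take $c_0\ge6$. Summing over the intervals, the orders and the increments of $(s_j)$ bounds the contribution of the piecewise types by
$$\sum_{J\ge1}e^{-c_0(J+1)}\,C^J\Big(\sum_{k\ge1}k^{4-c_0}\Big)^{J+1}\Big(\sum_{i\in\mathbb Z}2^{|i|-c_0(|i|-1)_+}\Big)^J.$$
The constant $C$ and the two inner sums are bounded uniformly in $c_0\ge6$, so the series converges for large $c_0$. The Hermite types contribute $\sum_k(ek)^{-c_0}$. ∎

**Lemma C.2.** *Fix a type $t$, a level $a\in\mathbb N$ and $r,x>0$. With probability at least $1-8e^{-x}$, all candidates $(m,g,a)$ with $m$ of type $t$ and $\ell_a(g)\le r^2$ satisfy*
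$$|\nu_n([g]_a-[f]_a)|\le\frac{r^2}{32}+\frac Cn\big(P_n\psi_t+aL_t+ax\big).$$

*Proof of Lemma C.2.* We may assume that such a candidate exists. Fix one, and call its function $g^0$. By (3.1), $\|(f-a)_+\|\le r$, and all functions $g$ under consideration satisfy $\|g-f\|^2\le2r^2$.

Let $t$ be a piecewise type. Denote the exponential polynomials that make up $g$ and $g^0$ by $q_j$ and $q_j^0$, and the pieces of $m$ by $A_j$. Both $q_j$ and $q_j^0$ are admissible of order $k_j$ on $B_j$, and on $B_j$ their difference equals $g-g^0$. Lemma A.3 (ii) gives
$$\sum_j\|q_j-q_j^0\|_{\mathcal H_{B_j}}^2\le C\|g-g^0\|^2\le Cr^2.\tag{C.1}$$

Define $\bar g:=\sum_jq_j^0\mathbf 1_{A_j}$, which combines the functions of $g^0$ with the breakpoints of $g$. Since $A_j\subset B_j^*$, (C.1) shows that $\|g-\bar g\|\le Cr$. Decompose
$$[g]_a-[f]_a=u_1+u_2,\qquad u_1:=[g]_a-[\bar g]_a,\qquad u_2:=[\bar g]_a-[f]_a.$$
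Both terms are bounded by $a$ and have norm at most $Cr$. By (A.1), $Pu_1^2+Pu_2^2\le Car^2$. We bound their Rademacher averages separately.

*The term $u_1$.* Split $u_1=\sum_j([q_j]_a-[q_j^0]_a)\mathbf 1_{A_j}$ according to the parity of $j$. For one parity the sets $B_j^+$ are disjoint. At an observation $X_i\in B_j^+$, the corresponding part of $u_1$ equals $\phi_i(z_i)$, where
$$z_i:=(q_j-q_j^0)(X_i)\mathbf 1_{A_j}(X_i),\qquad\phi_i(z):=[q_j^0(X_i)+z]_a-[q_j^0(X_i)]_a.$$
At all other observations it vanishes. The maps $\phi_i$ are $1$-Lipschitz, vanish at $0$ and do not depend on $g$. The contraction principle therefore removes them.

Let $K_{j,y}\in\mathcal H_{B_j}$ represent evaluation at $y$. By Lemma A.3 (i), its squared norm is at most $8\psi_{B_j}(y)$. The Cauchy–Schwarz inequality and (C.1) give
$$\mathbb E_\varepsilon\sup|Z_nu_1|\le\frac{Cr}n\Big(\sum_j\mathbb E_\varepsilon\max_A\Big\|\sum_{i:X_i\in A}\varepsilon_iK_{j,X_i}\Big\|_{\mathcal H_{B_j}}^2\Big)^{1/2}\le Cr\sqrt{P_n\psi_t/n},$$
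where $A$ runs through the subintervals of $B_j^+$. For the last step, order the observations in $B_j^+$. A sum over $A$ is then a difference of two partial sums, and Doob's $L^2$-inequality applies.

*The term $u_2$.* The functions $\zeta_j:=[q_j^0]_a-[f]_a$ do not depend on $g$, and
$$u_2=\sum_j\zeta_j\mathbf 1_{B_j}+\sum_j\zeta_j\mathbf 1_{I_j\cap A_j}+\sum_j\zeta_j\mathbf 1_{I_{j+1}\cap A_j}.$$
All these terms have disjoint supports, so their second moments add up to at most $Car^2$. The first sum is one fixed function. Each of the $2J$ remaining terms is a fixed function, bounded by $a$, times the indicator of a half-line. Lemma A.2 yields, for $0<\eta\le1$,
$$\mathbb E\sup|Z_nu_2|\le Cr\sqrt{a/n}+C\eta r^2+\frac{CaJ}{\eta n}.$$

For a Hermite type take $\bar g:=g^0$. Then $u_2$ is a fixed function, and the same bound for $u_1$ follows from the contraction principle and (2.1).

Apply Lemma A.1 to the class of the $u_1$ with the conditional average, and to the class of the $u_2$ with the unconditional one. With probability at least $1-8e^{-x}$,
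$$|\nu_n([g]_a-[f]_a)|\le Cr\sqrt{\frac{P_n\psi_t+a+ax}n}+C\eta r^2+\frac{Ca}n\Big(\frac J\eta+x\Big).$$
Choose a small numerical $\eta$, apply Young's inequality to the first term, and recall that $J+1\le L_t$. ∎

*Proof of Lemma 3.1.* Let $y\ge0$. Apply Lemma C.2 for all types $t$, all $a\in\mathbb N$ and all integers $l\ge0$, with
$$r^2=2^la/n,\qquad x=c_0L_t+2\log a+2\log(l+1)+y.$$
By Lemma C.1 (ii), the failure probabilities add up to at most $Ce^{-y}$.

For a given candidate take the smallest $l$ with $\ell_a(g)\le r^2$, so that $r^2\le2\ell_a(g)+a/n$. The contribution of $\log(l+1)$ is at most $r^2/32+Ca/n$. Using $\psi_t\le2\psi_m$ and $L_t\le L_m$, we obtain, simultaneously for all candidates,
$$|\nu_n([g]_a-[f]_a)|\le\tfrac18\ell_a(g)+\frac Cn\big(P_n\psi_m+L_{m,a}+ay\big).\tag{C.2}$$

It remains to compare two levels $a>a'$. The function $u:=[f]_a-[f]_{a'}$ satisfies $0\le u\le\min(a,(f-a')_+)$. By (A.1), $Pu^2\le2a\|(f-a')_+\|^2$. Apply Lemma A.1 to this single function with $x=3\log a+y$. Outside an event of probability at most $Ce^{-y}$, for all $a>a'$,
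$$|\nu_n([f]_a-[f]_{a'})|\le\tfrac18\|(f-a')_+\|^2+\frac{Ca}n(1+\log a+y).\tag{C.3}$$

Let $Y$ be the infimum of those $y\ge0$ for which all inequalities (C.2) and (C.3) hold. Then $\Pr(Y>y)\le Ce^{-y}$, and so $\mathbb Ee^{Y/2}\le C$. Young's inequality gives $aY\le2a\log a+2e^{Y/2}$.

Given two candidates, add (C.2) for each of them and, if their levels differ, (C.3) for the two levels. By (3.1), the first term on the right of (C.3) is at most $\frac18(\ell_a(g)+\ell_{a'}(g'))$. Multiplying by four proves the lemma with $\Xi:=Ce^{Y/2}$. ∎
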